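# Residual Score Transfer Learning for High-dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual importance weighted transfer learning (RIW-TL) borrows from source data through univariate residual densities, but the error bound of its data-driven version does not improve on its initial estimator. We propose residual score transfer learning (RS-TL). It needs no initial estimator and no moment or smoothness assumption on the errors, and it is computed by convex programming. RS-TL attains the Gaussian transfer rate for arbitrary errors and polynomially faster rates for irregular errors. For log-concave errors and Gaussian design, we determine the minimax rate up to a constant factor. The rate shows an effect that is absent under Gaussian errors. The part of a contrast that a source cannot resolve blurs its error density, so many small sources can be polynomially less useful than one source of the same total size.

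## 1 Introduction

A sparse regression with few observations can often be helped by related data sets. These rarely share an error distribution, and their errors may be far from Gaussian. For example,

(a) instruments of limited precision produce bounded errors;

(b) production frontier models have one-sided errors;

(c) incomes and gene expression levels have heavy tails.

This paper studies how much a related data set is worth in such settings. We observe a target sample ($k=0$) and $K$ source samples, all independent, with i.i.d. observations
$$y_i^{(k)}=(x_i^{(k)})^\top\beta^{(k)}+\epsilon_i^{(k)},\qquad i=1,\dots,n_k .$$
The predictors $x_i^{(k)}\in\mathbb R^p$ are centered and independent of the errors. We wish to estimate $\beta=\beta^{(0)}$, which has at most $s\ge1$ nonzero entries. Write $\delta^{(k)}=\beta^{(k)}-\beta$ for the contrasts and $N=\sum_{k=0}^Kn_k$.

### 1.1 Transfer learning

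Suppose $\|\delta^{(k)}\|_1\le h$ for all $k$. For Gaussian errors and a common design, Li, Cai and Li (2022) identified the optimal squared error
$$\frac{s\log p}{N}+\frac{s\log p}{n_0}\wedge h\sqrt{\frac{\log p}{n_0}}\wedge h^2. \tag{1}$$
He et al. (2024a) reached this rate under covariate shift, with sources of size at least of order $K^2s\log p$.

Zhao, Zheng and Leng (2023), henceforth ZZL, allow every source its own unknown error density, which is positive, smooth and sub-Gaussian. We use the numbering of their arXiv version. Their Theorem 1 gives an oracle the rate $s\log p/(n_0+\mathbb En_{\mathcal I})$, where the effective source size $\mathbb En_{\mathcal I}$ is at most $N-n_0$. The weights of this oracle depend on $\beta$.

For their two data-driven estimators, Theorems 2 and 4 of ZZL give bounds that are at least of order
$$\frac{s\log p}{N}+s\gamma_0^2\qquad\text{and}\qquad\frac{s\log p}{N}+sh_{\rm ave}^2. \tag{2}$$
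Here $\gamma_0$ is the $\ell_1$ error of an initial estimator of $\beta$, and $h_{\rm ave}$ is the average of the $\|\delta^{(k)}\|_1$. Neither (1) nor (2) gains in rate from the shape of the error densities. This leads to our question.

*What is the best rate available when the residual distributions are fully used?*

### 1.2 Residual score transfer learning

The term $\gamma_0$ in (2) has a simple origin. With a pilot $b$, ZZL weight an observation by $f_\epsilon(y-x^\top b)/f_{\epsilon^{(k)}}(y-x^\top\beta^{(k)})$, where $f_\epsilon$ is symmetric. Given $x$, the weighted residual $y-x^\top b$ then has density $f_\epsilon$, whatever $b$ is. So the weighted source loss is stationary at the pilot.

We instead pass residuals through a nondecreasing function $\psi$, called a score. For any bounded $\psi$, the equation $\mathbb E\{x\,\psi(y-x^\top b)\}=0$ holds at the true coefficient. We learn $\psi$ from the residuals at the current accuracy, take one transfer step to halve the error, and repeat.

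**Difference between RS-TL and earlier methods.** Table 1 lists our rates for one source, with $L=\log(p\vee N)$.

*Table 1. Squared error of RS-TL with one source.*

| Target errors | Source errors | Rate |
|---|---|---|
| any fixed law | any fixed law | $\frac{sL}{n_0}\wedge\{\frac{sL}{n_1}+h\sqrt{L/n_0}\wedge h^2\}$ |
| uniform | Gaussian | $(\frac{sL}{n_0})^2\wedge\{\frac{sL}{n_1}+(h^2L/n_0)^{2/3}\wedge h^2\}$ |
| Gaussian | uniform | $\frac{sL}{n_0}\wedge\{(\frac{sL}{n_1})^2+h\sqrt{L/n_0}\wedge h^2\}$ |
| uniform | uniform | $(\frac{sL}{n_0})^2\wedge\{(\frac{sL}{n_1})^2+(h^2L/n_0)^{2/3}\wedge h^2\}$ |

The second row meets all of ZZL's assumptions on the errors. In it, take $n_0=n$, $n_1=n^2$, $s=n^{1/3}$ and $h=n^{-3/4}$, and ignore logarithms. The second bound in (2) is $n^{-7/6}$, and (1) is $n^{-3/2}$. RS-TL achieves $n^{-5/3}$, which is the rate of ZZL's oracle.

### 1.3 Contributions

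Theorem 1 replaces the bounds (2) by a non-asymptotic bound with no pilot term. It holds for arbitrary error laws and heterogeneous designs. The estimator knows neither $s$, nor $h$, nor the error laws.

Theorems 2 and 3 identify the minimax rate for each collection of log-concave error densities, with a growing number of sources. They also give the sharp form of the effective sample size. For uniform errors and a desired accuracy $r$, source $k$ is worth $n_k/\max\{r,\tau\}$ standard Gaussian observations, where $\tau$ is the error with which it can estimate its own contrast. Contrasts therefore inflate the variance as well as the bias. As a result, the rate cannot be obtained by substituting single-sample rates into (1).

### 1.4 Literature review

Besides the work above, high-dimensional transfer is studied by Tian and Feng (2023), Li, Zhang, Cai and Li (2024) and He et al. (2024b). Chakraborty and Maity (2026) study the cost of not knowing how close the sources are. Importance weighting of individual observations is extended by Zheng, Huang and Zhao (2026) and Xing, Wang and Xu (2026). We know of no published transfer bound for this model that improves on (1) through the error distribution.

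For one sample, fast rates under irregular errors are classical (Ibragimov and Has'minskii, 1981). Yi and Neykov (2021) show that the LASSO can be beaten under uniform errors. Adaptation to unknown symmetric log-concave errors is studied by Compton and Valiant (2025) and Wang and Gao (2026) for location, and by Compton and Schramm (2026) for regression. Single-sample adaptation is only a building block here.

Several of our tools come from elsewhere.

- Fitting a monotone score by a quadratic criterion follows Feng et al. (2024).
- Smoothing it at a finite resolution follows Gupta et al. (2022), and our control of its derivative is the self-concordance idea of Bach (2010).
- The transfer step is a Dantzig selector (Candès and Tao, 2007) with joint constraints similar to those of Li, Zhang, Cai and Li (2024).
- Estimates at different accuracies are combined in the manner of Lepski (1991).
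- The mixture bound in Lemma 8 is a soft covering argument (Wyner, 1975), related to Reeves, Xu and Zadik (2019).

### 1.5 Organization of the paper and notations

Section 2 defines the effective sample size. Section 3 presents RS-TL. Section 4 gives a variant for many small sources and the lower bound. Section 5 is a discussion, and all proofs are in the supplement.

We write $\|\cdot\|$ for the Euclidean norm. The positive constants $c,C$ may change from line to line. For a density $f$, let
$$H_f^2(u)=\int\{\sqrt{f(y-u)}-\sqrt{f(y)}\}^2dy .$$

## 2 Residual Scores

### 2.1 The information in a monotone score

Let $\mathcal M$ be the set of nondecreasing functions $\phi:\mathbb R\to[-1,1]$. For $u>0$, define
$$\mathcal H_k(u)=\sup_{\phi\in\mathcal M}\mathbb E\{\phi(\epsilon^{(k)}+u)-\phi(\epsilon^{(k)}-u)-\phi(\epsilon^{(k)})^2\}. \tag{3}$$
This is nondecreasing in $u$. It measures how well a monotone score detects a shift of size $u$. Our rates are stated through lower bounds on it.

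**Condition 1.** There are $\gamma\in(0,1]$ and continuous nondecreasing functions $G_k$, with $G_k(0)=0$ and $\sup G_k\ge1$, such that
$$\mathcal H_k(\theta u)\ge\gamma\min\{1,\theta^\gamma G_k(u)\}\qquad\text{for all }u>0,\ \theta\ge1.$$

The estimator does not use $\gamma$ or $G_k$. By part (i) below, the condition excludes no error law.

**Proposition 1.** Condition 1 holds for sample $k$ in each of the following cases.

(i) $\mathbb P(|\epsilon^{(k)}-\mu|\le\sigma)\ge1/2$ for some $\mu$ and $\sigma>0$. Take $G_k(u)=u^2/\sigma^2$ and $\gamma=1/16$.

(ii) $\epsilon^{(k)}\ge\mu$ and $\mathbb P(\epsilon^{(k)}<\mu+u)\ge c(u^\alpha\wedge1)$ for all $u>0$. Take $G_k(u)=u^\alpha$ and $\gamma=c\wedge\alpha\wedge1$.

(iii) $\epsilon^{(k)}$ has a log-concave density $f_k$. Take $G_k=H^2_{f_k}$ and $\gamma=1/8$.

Case (ii) covers uniform, exponential and Pareto errors with $\alpha=1$.

### 2.2 The effective sample size

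Fix a nonempty set $\mathcal J$ of sources and $h\ge\max_{k\in\mathcal J}\|\delta^{(k)}\|_1$. Put $\mathcal I_k(u)=n_kG_k(u)$. Below, a root means the smallest positive solution. All roots exist by continuity when every $n_k>sL$.

The *resolution* $\tau_k$ of sample $k$ is the root of
$$\mathcal I_k(u)=L\max\{1,h^2/u^2\}.$$
It is the scale at which the sample can learn both its score and a vector of $\ell_1$ norm $h$. The *effective sample size* at accuracy $r$ is
$$\nu_k(r)=\frac{\mathcal I_k(r\vee\tau_k)}{(r\vee\tau_k)^2}. \tag{4}$$
Note that $r^2\nu_k(r)$ is nondecreasing. Let $r_{\rm src}$, $r_{\rm tar}$ and $r_{\rm sel}$ be the respective roots of
$$r^2\sum_{k\in\mathcal J}\nu_k(r)=sL,\qquad\mathcal I_0(r)=sL,\qquad\mathcal I_0(r)=L,$$
and set
$$r_*=r_{\rm tar}\wedge\{r_{\rm src}\vee(\tau_0\wedge h)\}. \tag{5}$$
Define $\nu_k^\circ$, $r^\circ_{\rm src}$ and $r_*^\circ$ in the same way, with $\tau_k\wedge h$ replacing $\tau_k$ in (4). These are the versions for known source error laws.

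**Proposition 2.**

(i) If $\tau_0\wedge h\le r\le r_{\rm tar}$, then $h\le\sqrt s\,r$, and $\mathcal I_k(\tau_k)\le sL$ whenever $\tau_k>r$.

(ii) Let $\mathcal J=\{1\}$, and let $r_{(1)}$ be the root of $\mathcal I_1(r)=sL$. Then $r_*=r_*^\circ=r_{\rm tar}\wedge\{r_{(1)}\vee(\tau_0\wedge h)\}$. Moreover, (5) is unchanged if $\tau_0$ is replaced by $\tau_0\vee\tau_1$.

(iii) Let $G_k=H_{f_k}^2$ with $f_k$ log-concave, and let $n_k\ge2sL$. If at most $s$ sources have $\tau_k>h$, then $r_*\le4r_*^\circ$.

## 3 RS-TL in Practice

The procedure takes a norm bound $R$, an integer $T$, a small constant $\eta$ and a large constant $C_1$. For each $j\le T$, set aside two pairs of batches from sample $k$, every batch having size
$$m_{kj}=\lfloor n_k(T^{-1}+j^{-2})/12\rfloor .$$
All batches are disjoint. The second pairs are used only for the final selection.

**Algorithm 1 (score fitting).** The inputs are a pair of batches of size $m$, a vector $b$ and a radius $t$. Let $\mathbb P_m$ denote the average over the residuals $e=y-x^\top b$ of the first batch.

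*Step 1.* For each $\rho\in\{t/\eta,2t/\eta,4t/\eta,\dots\}$, choose $\phi_0\in\mathcal M$ to maximize $\mathbb P_m\{\phi_0(e+\rho)-\phi_0(e-\rho)-\phi_0(e)^2\}$.

*Step 2.* Let $\phi$ be the convolution of $\phi_0$ with the density $\exp(-|u|/\rho)/(2\rho)$. Put $\hat a=\rho\,\mathbb P_m\phi'(e)$.

*Step 3.* Among the scales with $m\hat a\ge L/\eta^2$, keep one that maximizes $\hat N=m\hat a/\rho^2$. Put $\psi=\rho\phi/\hat a$ and $\lambda=(L/\hat N)^{1/2}$.

*Step 4.* On the second batch, form the working responses $z_i=x_i^\top b+\psi(y_i-x_i^\top b)$ and the map $S(b')=m^{-1}\sum_ix_i(z_i-x_i^\top b')$.

Step 1 is a convex quadratic program in $3m$ variables. By Lemma 1, $\hat a\le1$, and $\hat a\ge1/3$ once $\rho$ exceeds the range of the residuals. The search over $\rho$ can therefore stop at that point.

**Algorithm 2 (transfer stage).** The inputs are a radius $t$, and an estimate of $\beta^{(k)}$ and a pair of batches for each $k\in\mathcal A=\mathcal J\cup\{0\}$.

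*Step 1.* Apply Algorithm 1 to each sample, obtaining $\hat N_k,\lambda_k,S_k$. With $\hat N=\sum_{k\in\mathcal A}\hat N_k$, put $w_k=\hat N_k/\hat N$ and $\lambda=(L/\hat N)^{1/2}$.

*Step 2.* Define
$$\bar h=\eta t\max\{1,\,t/\max_{k\in\mathcal A}\lambda_k\},\qquad\mathcal B(\lambda)=\{u+v:\|u\|_\infty\le C_1\lambda,\ \|v\|\le C_1\eta t\}.$$
Return a solution $(b_k)_{k\in\mathcal A}$ of the convex program
$$\min\|b_0\|_1\quad\text{s.t.}\quad\|b_k-b_0\|_1\le\bar h,\quad S_k(b_k)\in\mathcal B(\lambda_k)\ \ (k\in\mathcal A),\quad\sum_{k\in\mathcal A}w_kS_k(b_k)\in\mathcal B(\lambda). \tag{6}$$
If the program is infeasible, return the input estimates.

**The halving scheme.** A stage is turned into an estimator as follows. Put $R_l=2^{-l}R$. For $l=1,\dots,T$, *run* $l$ starts from zero and applies the stage for $j=l,l-1,\dots,1$, using the batches of index $j$ and the radius $t=2^jR_l$. Call its final target estimate $b^{[l]}$.

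Set $\tilde b_0=0$, and let $\tilde b_l$ be the projection of $b^{[l]}$ onto the ball with center $\tilde b_{l-1}$ and radius $R_{l-1}$. The output is $\tilde b_T$.

**Selection.** Given candidate estimates, one of which is the default, apply the halving scheme to the following stage on the second pairs of target batches. Run Algorithm 1. If $\lambda_0\le\eta t$, return the candidate $b$ that minimizes $\sum_i(z_i-x_i^\top b)^2$. Otherwise return the default.

Finally, fix nonempty source sets $\mathcal J_1,\dots,\mathcal J_M$ with $M\le e^L$. One may simply take $M=1$ and use all sources. Apply the halving scheme to Algorithm 2 for each $\mathcal J_i$ and for the empty set. The RS-TL estimator $\hat\beta$ is the result of selection among these estimates, with $\mathcal J_1$ as the default.

### 3.1 Properties of RS-TL

**Condition 2.** For some $\kappa\ge1$, all $k$ and all $v\in\mathbb R^p$,
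$$\mathbb E\exp(v^\top x^{(k)})\le\exp(\kappa^2\|v\|^2/2),\qquad\mathbb E(v^\top x^{(k)})^2\ge\|v\|^2/\kappa^2.$$

**Condition 3.** For all $k\ge0$, $\|\beta^{(k)}\|\le R$ and $n_k\ge C_0sLT$.

Throughout, $\eta$ and $C_1$ are suitable constants depending only on $\kappa$, and $C_0$ is a large enough constant depending only on $(\kappa,\gamma)$.

When $R$ is polynomial in $N$, taking $T\asymp\log N$ makes the term $2^{-T}R$ below polynomially small. Condition 3 then asks for $n_k\gtrsim sL^2$. By comparison, the $\ell_1$-consistent LASSO pilot in ZZL calls for $n_0\gg s^2\log p$. Condition 2 takes the place of their restricted eigenvalue conditions and holds in the setting of their Corollary 2.

**Theorem 1 (Convergence rate of RS-TL).** Assume Conditions 1–3. For each $i$, using $\mathcal J=\mathcal J_i$ and any $h\ge\max_{k\in\mathcal J_i}\|\delta^{(k)}\|_1$, let
$$\bar r_i=r_{\rm src}\vee\max_{k\in\mathcal J_i\cup\{0\}}(\tau_k\wedge h).$$
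With probability at least $1-C/p$,
$$\|\hat\beta-\beta\|\le C\Big[\min\Big\{r_{\rm tar},\ \bar r_1,\ \min_i(\bar r_i\vee r_{\rm sel})\Big\}+2^{-T}R\Big],$$
where $C$ depends only on $(\kappa,\gamma)$.

The first entry of the minimum rules out negative transfer in rate. The third shows that choosing among source sets costs only $r_{\rm sel}$. Table 1 follows from Propositions 1 and 2(ii). Substituting $G_k(u)=u^2/\sigma^2$ gives the next result.

**Corollary 1.** Assume Conditions 2 and 3. Suppose that every error law puts mass at least $1/2$ on some interval of length $2\sigma$. Let $\mathcal J_1=\{1,\dots,K\}$, $n_k\ge n_0$ and $\|\delta^{(k)}\|_1\le h$. With probability at least $1-C/p$,
$$\|\hat\beta-\beta\|^2\le C\Big\{\frac{\sigma^2sL}{N}+\frac{\sigma^2sL}{n_0}\wedge\sigma h\sqrt{\frac L{n_0}}\wedge h^2+4^{-T}R^2\Big\}.$$

When $L\asymp\log p$, this is the rate (1), under covariate shift and with no moment or density assumption on the errors. Relative to (2), the term $s\gamma_0^2$ disappears. For contrasts of comparable size, $sh_{\rm ave}^2$ is reduced by a factor of at least order $s$.

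## 4 An Alternative RS-TL

Theorem 1 pays for the coarsest resolution among the samples, which is wasteful when there are many small sources. We now remove this cost when the sources share a Gaussian design. In this section $\mathcal J=\{1,\dots,K\}$.

The pooled variant, RS-TL-P, carries a target estimate $b$, contrast estimates $d_k$ and source radii $t_k$. Each run starts from $b=d_k=0$ and $t_k=R/\eta$.

**Algorithm 3 (pooled stage with radius $t$ and parameter $\hat h$).**

*Step 1.* Apply Algorithm 1 to the target with $(b,t)$, and to source $k$ with $(b+d_k,t_k)$. Put $\hat N_P=\sum_{k\ge1}\hat N_k$, $w_k=\hat N_k/\hat N_P$ and $\lambda_P=(L/\hat N_P)^{1/2}$.

*Step 2.* Let $\hat\Sigma_P$ be the unweighted average of $xx^\top$ over the second batches of all sources. Define
$$S_P(b')=\sum_{k\ge1}w_kS_k(b+d_k)-\hat\Sigma_P(b'-b).$$
Solve (6) for the index set $\mathcal A=\{0,P\}$, with weights $(0,1)$ and $\lambda=\lambda_P$.

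*Step 3.* For each source, apply the first rule that fits.

- If $\hat h\le\eta^2t_k$, halve $t_k$.
- If $\hat h\lambda_k\le\eta^2t_k^2$, replace $d_k$ by a minimizer of $\sum_i\{z_i-x_i^\top(b+d)\}^2$ over $\|d\|_1\le\hat h$, and halve $t_k$.
- Otherwise leave $d_k$ and $t_k$ unchanged.

*Step 4.* Replace $b$ by the solution $b_0$ from Step 2, if there is one.

Apply the halving scheme for $\hat h=0$ and for $\hat h=2^iR$ with integers $-T\le i\le\lceil L\rceil$. Let $\hat\beta_P$ be the result of selection among these estimates and the target-only estimate, with $\hat h=0$ as the default.

If the source error laws are known, we modify Algorithm 1 for the sources. Replace $\mathbb P_m$ by the law of $\epsilon^{(k)}$, take any $\phi_0$ attaining at least half the supremum, and drop the threshold on $m\hat a$. Call the resulting estimator $\hat\beta_P^\circ$.

**Theorem 2 (Convergence rate of RS-TL-P).** Assume Conditions 1–3. Suppose that $x^{(k)}\sim N(0,\Sigma)$ and $\|\delta^{(k)}\|_1\le h$ for all $k\ge1$, with $\Sigma$ unknown. Each of the bounds
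$$\|\hat\beta_P-\beta\|\le C(r_*+2^{-T}R),\qquad\|\hat\beta_P^\circ-\beta\|\le C(r_*^\circ+2^{-T}R)$$
holds with probability at least $1-C/p$, where $C$ depends only on $(\kappa,\gamma)$.

For the lower bound, let $\Theta$ be the set of coefficients with $\|\beta\|_0\le s$, $\max_k\|\delta^{(k)}\|_1\le h$ and $\max_k\|\beta^{(k)}\|\le R$.

**Theorem 3 (Lower bound).** Let all predictors be $N(0,I_p)$. Fix any log-concave error densities $f_0,\dots,f_K$ and take $G_k=H^2_{f_k}$. Suppose that $n_k>32sL$ for all $k$, that $R\ge r_{\rm tar}+h$, and that
$$N\le p^A,\qquad K^2s\le p^{1-1/A}$$
for some $A>1$. There are $c>0$ and $p_0$, depending only on $A$, such that for $p\ge p_0$,
$$\inf_{\check\beta}\sup_\Theta\mathbb P(\|\check\beta-\beta\|\ge c\,r_*^\circ)\ge1/2 .$$
The infimum includes estimators that know the error densities.

Under the conditions of both theorems, with $2^{-T}R\le r_*^\circ$, the minimax rate is therefore $r_*^\circ$. The constants do not depend on the densities.

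By Proposition 2(iii), RS-TL-P attains this rate without knowing $s$, $h$ or the densities whenever at most $s$ sources have $\tau_k>h$. This always holds if $K\le s$. If also $\max_k\tau_k\lesssim\tau_0$, Theorem 1 gives the same rate under any covariate shift allowed by Condition 2.

**Corollary 2.** In this setting, let all errors be uniform on $[-1,1]$ and let all sources have size $n$. The squared minimax rate is
$$\Big(\frac{sL}{n_0}\Big)^2\wedge\left[\Big(\frac{sL}{Kn}\Big)^2+\frac{sL}{Kn}\Big\{h\wedge\Big(\frac{h^2L}{n}\Big)^{1/3}\Big\}+h^2\wedge\Big(\frac{h^2L}{n_0}\Big)^{2/3}\right].$$

The middle term in the bracket has no counterpart in (1), and it can dominate. Take $n_0=m$, $p=m^2$, $s=K=m^{1/2}$, $n=m^{2/3}$ and $h=m^{-1/2}$, and ignore logarithms. The squared minimax rate is $m^{-11/9}$. A single source of the same total size and contrast would give $m^{-4/3}$, and the target alone gives $m^{-1}$. The expression (1) equals $m^{-2/3}$.

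## 5 Discussion

Residual distributions can improve the rate of transfer learning, and (4) quantifies the gain from each source. The gain is limited by the unresolved part of the contrast, which acts as additional smooth noise.

Some questions remain open. We prove optimality only for log-concave errors, and monotone scores can miss the information in interior jumps of a density. When more than $s$ sources have $\tau_k>h$ and their laws are unknown, we do not know whether the gap between $r_*$ and $r_*^\circ$ is necessary. Theorem 2 needs a common Gaussian source design. Finally, our constants are conservative, and we report no numerical experiments.

# Supplement

## S.1 Proofs in Section 2

### Proof of Proposition 1

We omit the index $k$.

(i) For $u\le\sigma$, let $\phi(y)$ be $u/(4\sigma)$ times the truncation of $(y-\mu)/(2\sigma)$ to $[-1,1]$. The expectation in (3) is at least $u^2/(8\sigma^2)-u^2/(16\sigma^2)$. For $u>\sigma$, use the monotonicity of $\mathcal H$.

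(ii) The choice $\phi(y)=-1\{y<\mu\}$ gives $\mathcal H(u)\ge\mathbb P(\epsilon<\mu+u)$.

(iii) Write $f_u=f(\cdot-u)$. By log-concavity, $\phi=\frac12(f_u-f)/(f_u+f)$ is nondecreasing where it is defined, so it extends to a member of $\mathcal M$. Put $\Delta=\int(f_u-f)^2/(f_u+f)\ge H_f^2(u)$. Then $\mathbb E\{\phi(\epsilon+u)-\phi(\epsilon)\}=\Delta/2$ and $\mathbb E\phi(\epsilon)^2\le\Delta/4$. Hence $\mathcal H\ge H_f^2/4$.

Marginals of log-concave functions are log-concave (Prékopa, 1973). So $\omega(u)=-\log\int\sqrt{ff_u}$ is convex and nonnegative, with $\omega(0)=0$. It follows that $H_f^2=2(1-e^{-\omega})$ is nondecreasing on $[0,\infty)$. It is continuous because translation is continuous in $L^2$, and it tends to $2$.

For $\theta\ge1$ we have $\omega(\theta u)\ge\theta\omega(u)\ge\theta H_f^2(u)/2$. Since $2(1-e^{-x})\ge1\wedge x$,
$$H_f^2(\theta u)\ge\min\{1,\theta H_f^2(u)/2\}. \tag{A.1}$$
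This proves (iii). ∎

### Proof of Proposition 2

(i) Either $h\le r$ or $\tau_0\le r$. In the second case, $Lh^2/r^2\le\mathcal I_0(r)\le sL$. So $h\le\sqrt s\,r$ in both cases. The second claim then follows from the equation defining $\tau_k$.

(ii) Let $\tau_0\wedge h\le r\le r_{\rm tar}$. If $\mathcal I_1(r)\ge sL$, then (i) gives $\tau_1\le r$, so $r^2\nu_1(r)=r^2\nu_1^\circ(r)=\mathcal I_1(r)$. If $\mathcal I_1(r)<sL$, each of $r^2\nu_1(r)$ and $r^2\nu_1^\circ(r)$ either equals $\mathcal I_1(r)$ or is less than $\mathcal I_1(\tau_1)\le sL$. On this range of $r$, the conditions $r\ge r_{(1)}$, $r\ge r_{\rm src}$ and $r\ge r^\circ_{\rm src}$ are therefore equivalent, and they imply $r\ge\tau_1$. Both claims follow.

(iii) Put $F_k(r)=r^2\nu_k^\circ(r)$. This function is quadratic up to $\tau_k\wedge h$ and equals $\mathcal I_k$ afterwards. Hence (A.1) gives $F_k(4r)\ge\min\{n_k,2F_k(r)\}$. At $r'=4r^\circ_{\rm src}$ we get $\sum_kF_k(r')\ge2sL$.

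Now $\nu_k(r')\ne\nu_k^\circ(r')$ only if $\tau_k>h\vee r'$, and then $F_k(r')\le\mathcal I_k(\tau_k)=L$. There are at most $s$ such sources. So $r'^2\sum_k\nu_k(r')\ge sL$, that is, $r_{\rm src}\le r'$. ∎

## S.2 Proofs in Section 3

In Lemmas 1–3 and 5, and wherever a constant multiplies a power of $\eta$, constants depend only on $\kappa$. We choose $C_1$ first, then $\eta\le1/8$, and then $C_0$. In particular, every batch has size $m\ge6sL/\eta^2$.

Call an event *likely* if its conditional probability, given the batches used before it in the same run, is at least $1-Ce^{-5L}$. Each theorem uses at most $CT^2(K+1)\le Ce^{3L}$ likely events. The total failure probability is thus at most $C/p$.

We use two standard inequalities.

- **Bernstein's inequality** (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). If independent $Y_i$ satisfy $\sum_i\mathbb E|Y_i|^q\le q!\,vb^{q-2}/2$ for all integers $q\ge2$, then $|\sum_i(Y_i-\mathbb EY_i)|\le\sqrt{2vz}+bz$ with probability at least $1-2e^{-z}$.
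- **The relative Vapnik–Chervonenkis inequality** (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1, applied to intervals). For $m\le N$ i.i.d. real variables, with probability at least $1-e^{-5L}$, every interval $I$ satisfies $|\sqrt{\mathbb P_m(I)}-\sqrt{\mathbb P(I)}|\le C\sqrt{L/m}$.

For a batch with population covariance $\Sigma$, let $\hat\Sigma=m^{-1}\sum_ix_ix_i^\top$ and $|u|^2=u^\top\hat\Sigma u$. For fixed $u,v$ and $z\le m$, Bernstein's inequality gives, with probability at least $1-2e^{-z}$,
$$|u^\top(\hat\Sigma-\Sigma)v|\le C\|u\|\|v\|\sqrt{z/m}. \tag{B.1}$$

Take $z=cm$ and $q=\lfloor c'm/L\rfloor\ge1$ with small constants $c,c'$. Apply (B.1) on $1/4$-nets of the $2q$-sparse unit vectors, which have at most $(9p)^{2q}$ points in total. It is then likely that all principal submatrices of $\hat\Sigma-\Sigma$ of order at most $2q$ have norm at most $1/(4\kappa^2)$.

Cut any $u$ into blocks of $q$ coordinates in order of decreasing magnitude. The block norms sum to at most $\|u\|+\|u\|_1/\sqrt q$, so $|u^\top(\hat\Sigma-\Sigma)u|\le(\|u\|+\|u\|_1/\sqrt q)^2/(4\kappa^2)$. Hence it is likely that, for all $u$,
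$$c\|u\|-C\sqrt{L/m}\,\|u\|_1\le|u|\le C\|u\|+C\sqrt{L/m}\,\|u\|_1. \tag{B.2}$$

**Lemma 1.** Let $\phi$ be the smoothing of $\phi_0\in\mathcal M$ at scale $\rho$, and let $d=\rho\phi'$. For all $y,w\in\mathbb R$, with $U=\exp(|w|/\rho)$:

(i) $0\le d\le1$ and $d(y)/U\le d(y+w)\le Ud(y)$;

(ii) $|\phi-\phi_0|\le d$ and $\phi_0(y+\rho)-\phi_0(y-\rho)\le6d(y)$;

(iii) $|\phi(y+w)-\phi(y)|\le(U-1)d(y)$ and $\phi(y+\rho)-\phi(y-\rho)\ge d(y)$;

(iv) $|\phi(y+w)-\phi(y)-wd(y)/\rho|\le(w/\rho)^2Ud(y)$.

*Proof.* We have $d(y)=\frac12\int\exp(-|y-v|/\rho)\,\mu(dv)$, where the Stieltjes measure $\mu$ of $\phi_0$ has mass at most $2$. This gives (i) and the second part of (ii).

Next, $\phi(y)-\phi_0(y)$ is the Laplace average of $\phi_0(y+w)-\phi_0(y)$. By Fubini's theorem, the part with $w>0$ lies in $[0,d(y)]$ and the part with $w<0$ lies in $[-d(y),0]$. This gives the first part of (ii). Integrating (i) gives (iii) and (iv). ∎

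Since $\hat a\le1$ and $\rho\ge t$, the output of Algorithm 1 always satisfies
$$t^2\hat N\le m,\qquad\text{equivalently}\qquad\sqrt{L/m}\le\lambda/t. \tag{B.3}$$

**Lemma 2.** Apply Algorithm 1 to sample $k$ with $\|b-\beta^{(k)}\|\le t$. For a fresh observation, write $W=x^\top(\beta^{(k)}-b)$ and $e=\epsilon+W$. The following are likely.

(i) If $t'\in\{t,2t,4t,\dots\}$ and $m\mathcal H_k(t')\ge CL/\eta^2$, then $t'^2\hat N\ge c\eta^2m\mathcal H_k(t')$.

(ii) $|\mathbb E\psi'(e)-1|\le C\eta$ and $\|\mathbb E[x\{\psi(e)-W\}]\|\le C\eta t$.

(iii) For unit vectors $u$, integers $q\ge2$ and $\xi\in\{\psi(e),\psi(e)-W\}$, we have $\mathbb E|u^\top x\,\xi|^q\le q!\,C^q\hat a(\rho/\hat a)^q$.

For known-law scores these statements hold surely, and (i) needs no lower bound on $m\mathcal H_k(t')$.

*Proof.* Put $U=\exp(|W|/\rho)$, which is independent of $\epsilon$. Since $t/\rho\le\eta$, Condition 2 gives $\mathbb EU^4\le C$ and $\mathbb E(U-1)\le C\eta$.

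Each function $d$ in Lemma 1, and each $\phi^2$ with $\phi\in\mathcal M$, is a mixture of indicators of intervals with total mass at most $2$. By the Vapnik–Chervonenkis and Minkowski inequalities, it is likely that all such functions $F$, at all scales, satisfy
$$\big|\sqrt{\mathbb P_mF(e)}-\sqrt{\mathbb EF(e)}\big|\le C\sqrt{L/m}. \tag{B.4}$$

*Step 1: proof of (i).* Let $\rho=t'/\eta$. Choose $\chi_0\in\mathcal M$ attaining at least half of $\mathcal H_k(\rho)$. Let $\chi$ be its smoothing, $d=\rho\chi'$ and $a=\mathbb Ed(\epsilon)$. Lemma 1(ii) gives
$$\mathcal H_k(t')/2+\mathbb E\chi_0(\epsilon)^2\le6a .$$
Also $|\chi(e)|\le|\chi_0(\epsilon)|+Ud(\epsilon)$ and $d(e)\ge d(\epsilon)/U$. Thus $\mathbb E\chi(e)^2\le Ca$ and $\mathbb Ed(e)\ge ca$. Since $ma$ is a large multiple of $L$, (B.4) gives the same two bounds under $\mathbb P_m$, with new constants.

By Lemma 1(iii), the empirical criterion at $\vartheta\chi$ is at least $(c\vartheta-C\vartheta^2)a$. This is at least $c'a$ for a small constant $\vartheta$. The maximal criterion is at most $6\hat a$ by Lemma 1(ii), so $\hat a\ge c\mathcal H_k(t')$ at this scale. The scale therefore passes the threshold, and (i) follows. For a known law, Lemma 1(ii) gives $12\hat a\ge\mathcal H_k(t')$ directly.

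*Step 2: the selected score.* Now let $\phi_0,\phi,d$ refer to the selected scale, and put $a=\mathbb Ed(\epsilon)$. The maximal criterion is nonnegative. So Lemma 1(ii) gives $\mathbb P_m\phi_0^2\le6\hat a$ and $\mathbb P_m\phi^2\le14\hat a$.

Since $L/m\le\eta^2\hat a$, (B.4) yields $|\mathbb Ed(e)-\hat a|\le C\eta\hat a$ and $\mathbb E\phi(e)^2\le C\hat a$. By Lemma 1, $|\mathbb Ed(e)-a|\le C\eta a$ and $|\phi(\epsilon)|\le|\phi(e)|+Ud(\epsilon)$. Therefore
$$|a/\hat a-1|\le C\eta,\qquad\mathbb E\phi(\epsilon)^2\le C\hat a. \tag{B.5}$$
For a known law, $a=\hat a$ and $\mathbb E\phi(\epsilon)^2\le14\hat a$, so (B.5) holds again.

*Step 3: proof of (ii) and (iii).* The first claim in (ii) follows from $\mathbb E\psi'(e)=\mathbb Ed(e)/\hat a$. By Lemma 1(iv),
$$\big|\mathbb E\{\psi(e)\mid x\}-\mathbb E\psi(\epsilon)-(a/\hat a)W\big|\le CW^2U/\rho .$$
Multiply by $u^\top x$, take expectations, and use $\mathbb Ex=0$. This gives $|\mathbb E[u^\top x\{\psi(e)-W\}]|\le C\eta t+Ct^2/\rho\le C\eta t$.

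Finally, $\mathbb E\{|\phi(e)|^q\mid x\}\le\mathbb E\{\phi(e)^2\mid x\}\le C\hat aU^2$ by (B.5) and Lemma 1(iii). The Cauchy–Schwarz inequality then gives (iii) for $\psi(e)$. For the other choice of $\xi$, also use $\mathbb E|u^\top x\,W|^q\le q!(Ct)^q$ and $t^q\le\hat a(\rho/\hat a)^q$. ∎

**Lemma 3.** Suppose the conclusions of Lemma 2 hold for one or more samples. Let $\hat N=\sum_k\hat N_k$ and $w_k=\hat N_k/\hat N$. Assume that $\rho_k^2\hat N\ge L$ for each of them, which is automatic for learned scores. For any set of at most $2e^L$ unit vectors $u$, it is likely that all the second-batch sums $\sum_kw_km_k^{-1}\sum_iu^\top x_i\,\xi_i$ lie within $C(L/\hat N)^{1/2}$ of their means.

*Proof.* We have $w_k\rho_k/(m_k\hat a_k)=1/(\rho_k\hat N)$. So the $q$th absolute moments of the summands add up to at most
$$q!\,C^q\sum_km_k\hat a_k(\rho_k\hat N)^{-q}\le q!\,C^q\hat N^{-1}(L\hat N)^{-(q-2)/2}.$$
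Apply Bernstein's inequality with $z=6L$ and take a union bound. ∎

**Lemma 4.** Put $B=4\eta^{-4}$. There are constants $\theta_0\ge6\eta^{-2}$ and $C_0$, depending only on $(\kappa,\gamma)$, with the following property. Suppose the conclusions of Lemma 2 hold for batches of index $j$ and radius $t$. If $\theta\ge\theta_0$, $2^j\theta u\ge t$ and $\mathcal I_k(u)\ge L$, then
$$(2^j\theta u)^2\hat N_k\ge B\min\{sL,\mathcal I_k(u)\}.$$
For known-law scores, the condition $\mathcal I_k(u)\ge L$ is not needed.

*Proof.* Take the element $t'$ of $\{t,2t,\dots\}$ that lies in $[2^j\theta u,2^{j+1}\theta u)$. Conditions 1 and 3 give
$$m_{kj}\mathcal H_k(t')\ge\frac\gamma{24}\min\{C_0sL,\ 2^{j\gamma}j^{-2}\theta^\gamma\mathcal I_k(u)\}.$$
Since $\inf_j2^{j\gamma}j^{-2}>0$, large $\theta_0$ and $C_0$ make the right side exceed any prescribed multiple of $\min\{sL,\mathcal I_k(u)\}$. Now apply Lemma 2(i). ∎

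**Lemma 5.** Consider (6) with any probability weights $w_k$, where $S_k$ has linear part $-\hat\Sigma_k$. Suppose that each $\hat\Sigma_k$ satisfies (B.2) with a size $m_k$ such that $\sqrt{L/m_k}\le(\eta/\sqrt s)\wedge(\lambda_k/t)$. Suppose also that $\lambda\le\max_k\lambda_k$ and $\sqrt s\,\lambda\le\eta t$. If $(b_k^*)$ is feasible and $\|b_0^*\|_0\le s$, then every solution satisfies $\max_k\|b_k-b_k^*\|\le t/2$.

*Proof.* Put $u_k=b_k-b_k^*$, $\bar u=\sum_kw_ku_k$, $V=t+\max_k\|u_k\|$ and $|u|_k^2=u^\top\hat\Sigma_ku$. Optimality gives $\|u_0\|_1\le2\sqrt s\|u_0\|$, and feasibility gives $\|u_k-u_0\|_1\le2\bar h$. Hence
$$\|u_k\|_1\vee\|\bar u\|_1\le2\sqrt s\,V+2\bar h,\qquad\|u_k-\bar u\|_1\le4\bar h .$$
Since $\bar h\sqrt{L/m_k}\le\eta t$, (B.2) gives, for $u\in\{u_k,\bar u\}$,
$$c\|u\|-C\eta V\le|u|_k\le C\|u\|+C\eta V. \tag{B.6}$$

Feasibility of both points gives $\hat\Sigma_ku_k\in2\mathcal B(\lambda_k)$ and $\sum_kw_k\hat\Sigma_ku_k\in2\mathcal B(\lambda)$. We claim that
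$$|(u_k-\bar u)^\top\hat\Sigma_ku_k|\le C\eta V^2. \tag{B.7}$$
If $\bar h>\eta t$, then $\bar h\lambda_k\le\eta t^2$, and the claim follows from Hölder's inequality. If $\bar h=\eta t$, then $|u_k-\bar u|_k\le C\eta t$ and $|u_k|_k\le CV$, and it follows from the Cauchy–Schwarz inequality.

Since $\lambda\bar h\le\eta t^2$, Hölder's inequality also gives $|\bar u^\top\sum_kw_k\hat\Sigma_ku_k|\le C\eta V^2$. Adding the weighted average of (B.7) yields $\sum_kw_k|u_k|_k^2\le C\eta V^2$. By convexity and (B.6), $\|\bar u\|\le C\sqrt\eta\,V$, and so $|\bar u|_k\le C\sqrt\eta\,V$ for every $k$.

Now (B.7) gives $|u_k|_k^2\le|\bar u|_k|u_k|_k+C\eta V^2$. With (B.6), this shows $\max_k\|u_k\|\le C\sqrt\eta\,V$. The claim follows once $C\sqrt\eta\le1/3$. ∎

Say that run $l$ *succeeds* if $\|b^{[l]}-\beta\|\le R_l$.

**Lemma 6.**

(i) If all runs with $R_l\ge r$ succeed, then $\|\tilde b_T-\beta\|\le6r+3R_T$.

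(ii) Consider at most $2e^L$ candidates, independent of the selection batches. Let $\varepsilon_1$ be the error of the default and $\varepsilon_*$ the smallest error. With probability at least $1-C/p$, selection has error at most $C[\min\{\varepsilon_1,\varepsilon_*\vee r_{\rm sel}\}+R_T]$.

*Proof.* (i) Let $l^*$ be the last index with $R_l\ge r$, or zero if there is none. We show by induction that $\|\tilde b_l-\beta\|\le R_l$ for $l\le l^*$. This is true for $l=0$. If it holds for $l-1$, then $\beta$ lies in the ball used at step $l$, so projection does not increase the distance to $\beta$.

The steps after $l^*$ move the estimate by at most $2R_{l^*}$ in total. Finally, $R_{l^*}\le2r\vee R_T$.

(ii) Consider a stage with input error at most $t$, with $\lambda_0\le\eta t$ and $\varepsilon_*\le\eta t$. By (B.1) and Lemmas 2 and 3, it is likely that the error vector $u$ of every candidate satisfies
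$$c\|u\|\le|u|\le C\|u\|,\qquad|u^\top S_0(\beta)|\le C\eta t\|u\| .$$
The chosen candidate minimizes $|u|^2-2u^\top S_0(\beta)$, which is at most $C\eta^2t^2$ at the best candidate. Its error is therefore at most $C\eta t\le t/2$.

It follows that a run with $R_l\ge\varepsilon_1/\eta$ succeeds, whichever rule each stage applies. In a run with $R_l\ge(\varepsilon_*/\eta)\vee\theta_0r_{\rm sel}$, Lemma 4 with $u=r_{\rm sel}$ gives $\lambda_0\le\eta t$ at every stage, so that run also succeeds. Now apply (i). ∎

### Proof of Theorem 1

*Step 1: one stage.* Suppose all inputs of Algorithm 2 have error at most $t$. Note that $S_k(\beta^{(k)})$ is the second-batch average of $x\{\psi(e)-W\}$. By Lemmas 2 and 3, for large enough $C_1$ it is likely that the true coefficients satisfy both score constraints in (6). By (B.3) and Lemma 5, all outputs then have error at most $t/2$, provided that
$$\sqrt s\,\lambda\le\eta t\qquad\text{and}\qquad h\le\bar h. \tag{B.8}$$

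*Step 2: the target-only candidate.* For $\mathcal J=\emptyset$, only the first condition in (B.8) is needed. Lemma 4 with $u=r_{\rm tar}$ verifies it at each stage of any run with $R_l\ge\theta_0r_{\rm tar}$. By Lemma 6(i), this candidate has error at most $C(r_{\rm tar}+R_T)$.

*Step 3: the candidate for $\mathcal J_i$.* We may assume that $r=\bar r_i<r_{\rm tar}$. Consider a run with $R_l=\theta r$ and $\theta\ge\theta_0$, so that $t=2^j\theta r$. Lemma 4 with $u=r\vee\tau_k$ and Proposition 2(i) give
$$t^2\hat N_k\ge B(r/u)^2\min\{sL,\mathcal I_k(u)\}=B\min\{sL,r^2\nu_k(r)\}. \tag{B.9}$$
Sum over $k$ and use $r\ge r_{\rm src}$. This gives $t^2\hat N\ge BsL$, which implies the first condition in (B.8).

If $h\le r$, then $h\le\eta t\le\bar h$. Otherwise $\tau_k\le r$ for all $k\in\mathcal A$. Then (B.9) and $h\le\sqrt s\,r$ give $t^2\hat N_k\ge Lh^2/r^2$. So $h\lambda_k\le rt\le\eta t^2$ for all $k$, and again $h\le\bar h$.

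By induction over the stages, the run succeeds. This candidate therefore has error at most $C(\bar r_i+R_T)$.

*Step 4: selection.* Apply Lemma 6(ii) together with the bound for the candidate attaining the minimum in the theorem. For the target-only candidate, use $r_{\rm sel}\le r_{\rm tar}$. ∎

## S.3 Proofs in Section 4

### Proof of Theorem 2

Put $r=r_{\rm src}\vee(\tau_0\wedge h)\vee R_T$ and $u_k=r\vee\tau_k$. For known laws, use $r^\circ_{\rm src}$, $\nu_k^\circ$ and $u_k=r\vee(\tau_k\wedge h)$ instead.

If $r\ge r_{\rm tar}$, the target-only candidate suffices. If $r>R$, Lemma 6(i) suffices. Assume neither holds. Then $h\le\sqrt s\,r$ by Proposition 2(i).

If $h\le r$, we study the default $\hat h=0$. If $h>r$, we study a grid value $\hat h\in[h,2h]$, and in this case $r\ge\tau_0\ge r_{\rm sel}$. By Lemma 6, it is enough to show that every run with $R_l=\theta r$ and $\theta\ge\theta_0$ succeeds.

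We prove that at stage $j$, where $t=2^j\theta r$,
$$\|b-\beta\|\le t,\qquad\|d_k\|_1\le\hat h,\qquad\|d_k-\delta^{(k)}\|\le t_k/2,\qquad t/\eta\le t_k\le2^{j+1}\theta u_k/\eta. \tag{C.1}$$
This holds at the start, where $t=R$. Assume it holds at stage $j$. Then $\|b+d_k-\beta^{(k)}\|\le t_k$, so Lemma 2 applies to every sample.

*Step 1: the pooled information.* Apply Lemma 4 with $u=u_k$ and with $2\theta/\eta$ in place of $\theta$. As in (B.9),
$$t^2\hat N_k\ge(B\eta^2/4)\min\{sL,r^2\nu_k(r)\}.$$
Summing over the sources gives $\sqrt s\,\lambda_P\le\eta t$. In particular, $\rho_k^2\hat N_P\ge L$ for every source.

*Step 2: the target update.* Put $c_k=\mathbb E\psi_k'(e)$, so that $|c_k-1|\le C\eta$. Gaussian integration by parts gives the exact identity
$$\mathbb ES_k(b+d_k)=c_k\Sigma(\beta-b+\delta^{(k)}-d_k).$$
Define $\beta_P=\beta+\sum_kw_kc_k(\delta^{(k)}-d_k)$. Then $\|\beta_P-\beta\|_1\le6h$, and
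$$\mathbb ES_P(\beta_P)=\sum_kw_k(c_k-1)\Sigma(\beta-b),$$
which has norm at most $C\eta t$.

By Lemma 3, the first term of $S_P(\beta_P)$ is likely within $C\lambda_P$ of its mean in $\ell_\infty$. For the second term, let $m_P=\sum_{k\ge1}m_{kj}$. By (C.1), convexity and (B.3),
$$\|\beta_P-b\|^2\le4\sum_kw_kt_k^2\le4m_P/\hat N_P .$$
So (B.1) makes it likely that $\|(\hat\Sigma_P-\Sigma)(\beta_P-b)\|_\infty\le C\lambda_P$. Thus $S_P(\beta_P)\in\mathcal B(\lambda_P)$. As in Theorem 1, $S_0(\beta)\in\mathcal B(\lambda_0)$.

We next check that $6h\le\bar h$. If $h\le r$, then $6h\le\eta t$. If $h>r$, then $h\lambda_0\le rt$ as in Step 3 of Theorem 1, and $h\lambda_P\le\sqrt s\,r\lambda_P\le rt$. Since $6r\le\eta t$, the claim holds in both cases.

Hence $(\beta,\beta_P)$ is feasible. Also $t^2\hat N_P\le m_P$ by (B.3). Lemma 5 now gives $\|b_0-\beta\|\le t/2$.

*Step 3: halving $t_k$ is justified.* Under the first rule, $\|d_k-\delta^{(k)}\|\le\hat h+h\le t_k/4$, because $h\le\hat h\vee r$.

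Under the second rule, $\hat h\ge h$ and $\lambda_k<t_k$, so Lemma 3 applies to source $k$ alone. Let $v$ be the new $d_k$ minus $\delta^{(k)}$, so that $\|v\|_1\le2\hat h$. Comparing the least squares criterion with its value at $\delta^{(k)}$ gives
$$|v|_k^2\le2|v|_k|\beta-b|_k+2v^\top S_k(\beta^{(k)})\le C\eta t_k|v|_k+C\hat h\lambda_k+C\eta t_k\|v\| .$$
Here we used (B.1) for the fixed vector $\beta-b$, and $t\le\eta t_k$. By (B.2) and (B.3), $\|v\|\le C|v|_k+C\hat h\lambda_k/t_k$. Since $\hat h\lambda_k\le\eta^2t_k^2$, we obtain $\|v\|\le C\eta t_k\le t_k/4$.

*Step 4: a large radius is halved.* If $t_k\le2^j\theta u_k/\eta$, the upper bound on $t_k$ already holds at the next stage. Otherwise $t_k=2^j\theta'u_k$ with $\theta'\ge\theta_0$, so $2u_k\le\eta^2t_k$.

If $h\le u_k$, then $\hat h\le2u_k$ and the first rule applies. If $h>u_k$, then $u_k\ge\tau_k$, and Lemma 4 together with $h\le\sqrt s\,u_k$ gives $t_k^2\hat N_k\ge Lh^2/u_k^2$. Hence $\hat h\lambda_k\le2u_kt_k\le\eta^2t_k^2$. In either case $t_k$ is halved.

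The lower bound on $t_k$ persists because $t$ is halved at every stage. So (C.1) holds at the next stage, and the run succeeds. ∎

### Two lemmas for the lower bound

In these lemmas $C$ is an absolute constant. Let $f$ be log-concave, and let $\epsilon\sim f$ and $Z\sim N(0,1)$ be independent. Write $f^\sigma$ for the density of $\epsilon+\sigma Z$. It is log-concave by Prékopa's theorem, and $H_{f^\sigma}\le H_f$ by data processing.

**Lemma 7.**

(i) $H^2_{f^\sigma}(v)\le C(v/\sigma)^2H_f^2(\sigma)$ for all $v,\sigma>0$.

(ii) If $H_f^2(\sigma)<1/16$, then $\ell=f(\epsilon)/f^\sigma(\epsilon+\sigma Z)$ satisfies $\mathbb E\ell^{1/2}\le1+CH_f^2(\sigma)$ and $\mathbb E\log\ell\le CH_f^2(\sigma)$.

*Proof.* Write $g=f^\sigma$. The squared Hellinger distance is convex, and $H_f$ is nondecreasing and subadditive. Hence
$$J(z):=\int\{\sqrt{f(y-\sigma z)}-\sqrt{g(y)}\}^2dy\le\mathbb EH_f^2(\sigma|z-Z|)\le C(1+z^2)H_f^2(\sigma).$$

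(i) We have $\sigma g'(y)=-\mathbb E[Z\{f(y-\sigma Z)-g(y)\}]$. By the Cauchy–Schwarz inequality,
$$\sigma^2g'(y)^2\le4g(y)\,\mathbb E\big[Z^2\{\sqrt{f(y-\sigma Z)}-\sqrt{g(y)}\}^2\big].$$
Therefore $H_g^2(v)\le v^2\int g'^2/(4g)\le(v/\sigma)^2\,\mathbb E\{Z^2J(Z)\}$, which proves (i).

(ii) Let $F=\sup f$, and let $w$ be the length of the interval $\{f\ge F/2\}$. By log-concavity, $\{f\ge2^{-i}F\}$ has length at most $iw$. So $1\le\sum_{i\ge1}2^{-i}Fiw=2Fw$, and $\{f\ge F/2\}$ has probability at least $1/4$.

If $w<\sigma$, the distribution functions of $\epsilon$ and $\epsilon+\sigma$ would differ somewhere by at least $1/4$. This would force $H_f(\sigma)\ge1/4$. Hence $w\ge\sigma$.

For any $y$ with $f(y)>0$, the interval $\{f\ge f(y)/2\}$ contains $y$ and has length at least $\sigma$. It follows that $g(y+\sigma z)\ge f(y)\varphi(|z|+1)/2$, where $\varphi$ is the standard normal density. Thus $\ell_z(y)=f(y-\sigma z)/g(y)$ is at most $C\exp\{(|z|+1)^2/2\}$.

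Now use $\int g\ell_z=1$ and the identity $x^{3/2}-1-\frac32(x-1)=(\sqrt x-1)^2(\sqrt x+\frac12)$. They give
$$\mathbb E\ell^{1/2}-1=\mathbb E\int g\,(\sqrt{\ell_Z}-1)^2(\sqrt{\ell_Z}+\tfrac12)\le C\,\mathbb E\{e^{(|Z|+1)^2/4}J(Z)\}\le CH_f^2(\sigma).$$
The bound on $\mathbb E\log\ell$ follows from Jensen's inequality. ∎

The next lemma shows that an unresolved sparse contrast is nearly indistinguishable from additional Gaussian noise.

**Lemma 8.** Let $X$ be an $n\times mD$ standard Gaussian matrix whose columns form $m$ blocks of size $D$. Let $\delta$ have one entry $\sigma/\sqrt m$ in each block, at independent uniform positions, and zeros elsewhere. Let $\xi=X\delta+\epsilon$, where the $\epsilon_i$ are i.i.d. with density $f$.

Let $P$ be the law of $(X,\xi)$. Let $Q$ be the law under which $\xi$ is independent of $X$ and has i.i.d. entries with density $f^\sigma$. If $H_f^2(\sigma)<1/16$, then
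$${\rm KL}(P\|Q)\le2mD^{-1/2}\exp\{CnH_f^2(\sigma)/m\}.$$

*Proof.* The likelihood ratio is
$$\frac{dP}{dQ}=D^{-m}\sum_{\delta'}\prod_{i=1}^n\frac{f(\xi_i-x_i^\top\delta')}{f^\sigma(\xi_i)} .$$
Condition on $\delta$, on the $m$ columns in its support and on $\epsilon$. For a set $S$ of blocks, let $W_{iS}$ be the contribution of these blocks to $x_i^\top\delta$. Put $v_S^2=\sigma^2|S|/m$, and let $g_S$ be the convolution of $f$ with $N(0,\sigma^2-v_S^2)$.

If $\delta'$ agrees with $\delta$ exactly on the blocks in $S$, its product has conditional mean
$$\Lambda_S=\prod_{i=1}^n\frac{g_S(\xi_i-W_{iS})}{f^\sigma(\xi_i)} .$$
Such vectors $\delta'$ make up a fraction at most $D^{-|S|}$ of the total. Using Jensen's inequality twice and the subadditivity of the square root,
$${\rm KL}(P\|Q)\le\mathbb E\log\sum_SD^{-|S|}\Lambda_S\le2\log\sum_SD^{-|S|/2}\,\mathbb E\Lambda_S^{1/2}.$$

The variable $\xi_i-W_{iS}$ has density $g_S$ and is independent of $W_{iS}\sim N(0,v_S^2)$. Also $H_{g_S}(v_S)\le H_f(\sigma)$. So Lemma 7(ii) gives $\mathbb E\Lambda_S^{1/2}\le\exp\{CnH^2_{g_S}(v_S)\}$.

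Finally, $H^2_{g_S}(v_S)\le C(|S|/m)H_f^2(\sigma)$. This is immediate if $|S|\ge m/2$, and it follows from Lemma 7(i) otherwise. The binomial theorem and $\log(1+x)\le x$ complete the proof. ∎

### Proof of Theorem 3

We use two standard facts (Rigollet and Hütter, 2023, Chapter 4).

- For $1\le m\le d/8$, there are $M$ binary vectors of length $d$, each with $m$ ones, with pairwise Hamming distance at least $m/2$ and $\log M\ge(m/8)\log\{1+d/(2m)\}$.
- By Fano's inequality, any test among laws $P_1,\dots,P_M$ has average error at least $1-\{\max_i{\rm KL}(P_i\|\bar Q)+\log2\}/\log M$, for any reference law $\bar Q$.

Put $r=r_*^\circ$, and let $\varepsilon\in(0,1)$ be a small constant depending on $A$. Place such vectors on the first $\lfloor p/2\rfloor$ coordinates and scale them to have norm $\varepsilon r$. They are $\varepsilon r/\sqrt2$ apart. For $m\le s$ and large $p$, we have $\log M\ge cm(\log p)/A$.

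Since $L\le A\log p$, it suffices to construct hypotheses with these target coefficients whose divergences from a common $\bar Q$ are at most $C\varepsilon mL+4m$. The source coefficients may be drawn from priors supported on $\Theta$.

Consider first a sample whose coefficient has norm $\varepsilon r$, with $\mathcal I_k(r)\le sL$. As its reference law, take responses that are independent of the design and have density $f_k^{\varepsilon r}$. By (A.1),
$$H_f^2(\varepsilon u)\le2\varepsilon H_f^2(u)\qquad\text{whenever }H_f^2(u)<1. \tag{C.2}$$
By Lemma 7(ii), this sample contributes a divergence of at most
$$Cn_kH^2_{f_k}(\varepsilon r)\le C\varepsilon\,\mathcal I_k(r). \tag{C.3}$$

*Case 1: $r\le\tau_0\wedge h$.* Take $m=s\wedge\lfloor h^2/r^2\rfloor$ and set all source coefficients to zero. Then $\|\delta^{(k)}\|_1=\varepsilon r\sqrt m\le h$, and the sources have the same law under every hypothesis. Since $r\le r_{\rm tar}\wedge\tau_0$,
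$$\mathcal I_0(r)\le L\min\{s,h^2/r^2\}\le2mL .$$
So (C.3) gives the required bound.

*Case 2: $r>\tau_0\wedge h$.* Now $r=r_{\rm tar}\wedge r^\circ_{\rm src}$. Hence
$$\mathcal I_0(r)\le sL,\qquad\sum_{k\ge1}r^2\nu_k^\circ(r)\le sL,\qquad h\le\sqrt s\,r .$$
Take $m=s$ and put $u_k=\tau_k\wedge h$. The target contributes at most $C\varepsilon sL$. For a source with $u_k\le r$, set $\delta^{(k)}=0$. By (C.3), it contributes at most $C\varepsilon r^2\nu_k^\circ(r)$.

For a source with $u_k>r$, put
$$m_k=\lfloor h^2/u_k^2\rfloor\in[1,s],\qquad\sigma_k=\varepsilon u_k,\qquad D=\lfloor p/(2s)\rfloor .$$
Draw $\delta^{(k)}$ as in Lemma 8, with $m_k$ blocks among the remaining coordinates, independently across sources. Then $\|\delta^{(k)}\|_1=\sigma_k\sqrt{m_k}\le h$ and $\|\beta^{(k)}\|\le R$. Moreover,
$$\mathcal I_k(u_k)\le Lh^2/u_k^2\le2m_kL,$$
so $H^2_{f_k}(u_k)<1/16$.

Write $g=f_k^{\sigma_k}$. As the reference law, take responses that are independent of the design and have density $g^{\varepsilon r}$. With $\xi_i=y_i-x_i^\top\beta$, the log likelihood ratio of this source is
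$$\log\frac{dP}{dQ}(X,\xi)+\sum_{i=1}^{n_k}\log\frac{g(\xi_i)}{g^{\varepsilon r}(\xi_i+x_i^\top\beta)},$$
where $X$ holds the columns in the blocks.

By Lemma 8 and (C.2), the first term has mean at most $2sD^{-1/2}e^{C\varepsilon L}$. In the second, each $\xi_i$ has density $g$ and is independent of $x_i^\top\beta$. By both parts of Lemma 7 and (C.2), its mean is at most
$$Cn_kH_g^2(\varepsilon r)\le Cn_k(r/u_k)^2H^2_{f_k}(\varepsilon u_k)\le C\varepsilon r^2\nu_k^\circ(r).$$

The samples are independent under each hypothesis. The total divergence is therefore at most
$$C\varepsilon sL+2KsD^{-1/2}e^{C\varepsilon L}.$$
For large $p$ we have $D\ge p/(4s)$, so $KD^{-1/2}\le2p^{-1/(2A)}$. For small $\varepsilon$ we have $e^{C\varepsilon L}\le p^{1/(2A)}$. The total is then at most $C\varepsilon sL+4s$, as required. ∎

### Proof of Corollary 2

With $G_k(u)=u$, we have
$$\tau_k\wedge h=h\wedge(h^2L/n_k)^{1/3},\qquad r_{\rm tar}=\frac{sL}{n_0},\qquad\nu_k^\circ(r)=\frac{n}{r\vee(\tau_k\wedge h)}\quad(k\ge1).$$
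Hence
$$(r^\circ_{\rm src})^2=\max\Big\{\Big(\frac{sL}{Kn}\Big)^2,\ \frac{sL}{Kn}(\tau_1\wedge h)\Big\},$$
and Theorem 2 gives the upper bound.

The uniform density has $H_f^2(u)=u\wedge2$. Replacing $u$ by $u\wedge2$ cannot decrease $r_{\rm tar}$ or any $\tau_k$, and it cannot increase any $\nu_k^\circ$. So it cannot decrease $r_*^\circ$, and Theorem 3 gives the lower bound. ∎
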